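# Uniform Selection Functions and a Converse to Kuhn's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selection functions which, like argmax, are defined uniformly on all arenas, and ask when their Nash product has a pure equilibrium. On finite perfect information trees without chance it always has one, provided each player always selects something. The same holds on countable trees under an analyticity hypothesis. With chance moves, existence becomes a strong constraint. For rewards in a real vector space, a uniform selection function that selects a single reward, or is stable under removing options, has equilibria in all finite perfect information games with chance if and only if it contains the argmax of a translation-invariant total order. For lotteries over finitely many prizes, a continuous utility has this existence property if and only if it is a nondecreasing function of an expected utility.

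## 1 Introduction

Kuhn's theorem [14] says that a finite game of perfect information, with or without chance moves, has a Nash equilibrium in pure strategies. Its players maximise expected utility, and its proof, backward induction, builds an equilibrium of a tree from equilibria of the subtrees.

Open games with agency, introduced by Capucci, Ghani, Ledent and Nordvall Forsberg [5], separate these two ingredients. The tree becomes an *arena*, and the players' aims are attached afterwards as *selection functions*. The translation of extensive form games in [5] attaches argmax to every player. The principal question left open there concerns the nature of uniform assignments of selection functions such as argmax, which would let the compositionality of arenas pass to games.

We take *uniform* to mean natural under surjective reparametrisation, and ask which uniform selection functions satisfy Kuhn's theorem. The answer depends on whether the tree has chance moves.

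- **Without chance, no rationality is needed.** Arbitrary nonempty-valued uniform selection functions have an equilibrium on every finite perfect information tree. They also have one on every countable tree, provided the set of profiles satisfying each player is analytic (Theorem 6).
- **With chance, existence implies a sure-thing principle.** If a uniform selection function on a convex set of rewards has equilibria in all finite perfect information games with chance, then every menu contains an option that is acceptable whatever common consequence it is mixed with, at weight $1/K$ for any given integer $K\ge2$ (Theorem 10).
- **With chance, existence characterises argmax.** Let the rewards form a real vector space, and let a uniform selection function either select a single reward or be stable under removing options. Then it has equilibria in all these games exactly when it contains the argmax of a translation-invariant total order (Theorem 13). On lotteries over a finite set, the only continuous utilities with this existence property are nondecreasing functions of expected utilities (Corollary 15).

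Escardó and Oliva [8] solve sequential games in which each *round* has its own selection function, and Bolt, Hedges and Zahn [3] study the multivalued version. In our setting a selection function judges a player's entire strategy, and backward induction can fail. The resulting equilibria are the behavioural equilibria used by de Clippel [6]; see [1] for other existence results with abstract choice rules. For binary preferences and no chance, Le Roux [15] proved that equilibria always exist exactly when preferences are acyclic. Corollary 16 gives the corresponding condition with chance.

Failures of existence without the independence axiom are well known [7]. Closest in spirit to our converse is [18], where pure equilibrium existence in certain *incomplete* information games with complementarities forces players to rank payoff distributions by their means. Hammond [12] derives ordering and independence from a single agent's consistency across subtrees. We impose no such consistency, so one-player games tell us only that something is selected. Our restrictions come from the interaction between players.

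**Outline of the paper.** Section 2 defines uniform selection functions and trees with chance. Section 3 treats trees without chance. Section 4 constructs the games from which Section 5 derives the characterisation. Section 6 lists what remains open.

**Notation.** We write $[n]=\{0,\dots,n-1\}$. A *menu* is a nonempty set of rewards, finite except in Section 3. Throughout, $V$ is a real vector space, and sums and scalar multiples of subsets of $V$ are taken pointwise. A subset of $V$ is *open* if its intersection with each finite-dimensional subspace is open in that subspace. An *invariant order* is a total order on $V$ such that $x\le y$ implies $x+z\le y+z$. Such orders satisfy the independence axiom for rational probabilities; lexicographic expected utilities are the standard examples. All strategies are pure.

## 2 Uniform selection functions and games with chance

**Selection functions.** Fix a set $R$ of rewards. As in [5], a selection function on $X$ is a map $\varepsilon:(X\to R)\to\mathcal P(X)$. A function $f:X'\to X$ gives a lens that leaves rewards unchanged, and the pushforward along this lens is $(f_*\varepsilon)(k)=f(\varepsilon(k\circ f))$.

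**Definition 1.** A *uniform selection function* is a family of selection functions $\varepsilon_X$, one for each nonempty finite set $X$, such that $f_*\varepsilon_{X'}=\varepsilon_X$ for every surjection $f:X'\to X$.

In other words, renaming or duplicating strategies has no effect.

**Proposition 2.** Uniform selection functions correspond bijectively to *choice functions* $c$, assigning a subset $c(S)\subseteq S$ to each menu $S$, through the formula
$$\varepsilon_X(k)=k^{-1}\big(c(k(X))\big).$$

*Proof.* Given $\varepsilon$, let $c(S)$ be the value of $\varepsilon_S$ at the inclusion $S\to R$. Pushing forward along $k:X\to k(X)$ gives $k(\varepsilon_X(k))=c(k(X))$. Pushing forward along a transposition inside a fibre of $k$ shows that $\varepsilon_X(k)$ is a union of fibres. This proves the formula. Conversely, the formula defines a uniform family for any $c$, from which $c$ is recovered as above. ∎

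From now on we identify $\varepsilon$ with $c$. We call $c$

- *total* if $c(S)$ is always nonempty;
- *resolute* if $c(S)$ is always a singleton;
- *hereditary* if $c(S)\cap S'\subseteq c(S')$ for all menus $S'\subseteq S$.

The last condition is Sen's property $\alpha$. It says that a selected strategy remains selected after any reparametrisation that keeps it available, such as the cloning map used for information sets in [5]. We write $\operatorname{argmax}_\le\subseteq c$ if the $\le$-greatest element of every menu $S$ lies in $c(S)$.

**Example 3.** For any binary relation $\succ$ on $R$, selecting those $o\in S$ for which no $s\in S$ has $s\succ o$ is hereditary. On $R=\mathbb R$, selecting the second largest reward (or the only one) is resolute but not hereditary.

**Trees with chance.** Let $R\subseteq V$ be convex and let $P$ be a finite set of players. We add one constructor to the perfect information trees of [5]:
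$$\mathsf{data}\ \mathsf{CTree}=\mathsf{Leaf}\ R^P\ \mid\ \mathsf{Node}\ P\ n\ ([n]\to\mathsf{CTree})\ \mid\ \mathsf{Chance}\ n\ \mu\ ([n]\to\mathsf{CTree}).$$
Here $n\ge1$ and $\mu$ is a probability distribution on $[n]$ with full support. In terms of arenas, a chance node composes its children in parallel, regroups the copies of each player, and averages their rewards.

A *game* will mean such a tree. A strategy of $p$ chooses a child at each node of $p$. A profile $\omega$ determines an expected reward vector $\mathsf{payoff}(\omega)\in R^P$. The *menu of $p$ at $\omega$* is
$$S_p(\omega)=\{\mathsf{payoff}(\omega[p\leftarrow\tau])_p:\ \tau\text{ a strategy of }p\}.$$
Given choice functions $c_p$, the profile $\omega$ is an *equilibrium* if $\mathsf{payoff}(\omega)_p\in c_p(S_p(\omega))$ for every $p$. By Proposition 2, these are exactly the profiles selected by the Nash product $\boxtimes_p\varepsilon_p$ of [5].

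**Definition 4.** A uniform selection function $c$ is *playable* if every game, with any finite set of players all using $c$, has an equilibrium.

We need Kuhn's theorem in the following form.

**Proposition 5.** If each $c_p$ contains the argmax of an invariant order $\le_p$, then every game has an equilibrium.

*Proof.* Let the *weight* $w(h)$ of a node $h$ be the product of the chance probabilities on the path to $h$. Define $r(h,\omega)\in V^P$ recursively. At a leaf it is $w(h)$ times the reward vector. At a decision node it is the value of the chosen child, and at a chance node it is the sum of the values of the children. At the root it equals $\mathsf{payoff}(\omega)$.

Construct $\omega$ from the leaves upwards, letting the owner $p$ of each node choose a child with $\le_p$-greatest value of $r_p$. Inequalities in an invariant order can be added. Induction therefore gives $r_p(h,\omega[p\leftarrow\tau])\le_p r_p(h,\omega)$ for all $h$, $p$ and $\tau$. ∎

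## 3 Games without chance

In this section $R$ is any set and trees may be infinite. Let $T$ be a countable rooted tree in which every node has a child and an owner in a countable set $P$. Finite trees are included by extending each leaf with forced moves.

The set $[T]$ of infinite branches and the set $\Omega$ of profiles are Polish spaces in their product topologies, and $\mathsf{play}:\Omega\to[T]$ is continuous. Each player has a reward function $[T]\to R$ and a choice function $c_p$, now defined on all nonempty subsets of $R$. Menus and equilibria are defined as before. Let
$$B_p=\{\omega\in\Omega:\ \mathsf{payoff}(\omega)_p\in c_p(S_p(\omega))\}.$$

We use two classical results. *Martin's theorem* [13, 20.5] says that in a two-sided game on such a tree with a Borel winning set, one side has a winning strategy. *Novikov's separation theorem* [13, 28.5] says that countably many analytic subsets of a Polish space with empty intersection can be enlarged to Borel sets with empty intersection.

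**Theorem 6.** If every $c_p$ is total and every $B_p$ is analytic, there is an equilibrium. In particular, arbitrary total uniform selection functions have an equilibrium on every finite perfect information tree without chance.

*Proof.* The sets $W_p=\mathsf{play}(B_p)$ are analytic. We first show that they have a common element.

If they do not, choose Borel sets $D_p\supseteq W_p$ with empty intersection. Consider the game in which $p$ tries to reach $D_p$ and all other players jointly oppose her. Against any fixed strategies of the others, totality gives $p$ a strategy that puts the profile in $B_p$, and hence the play in $D_p$. So the opponents have no winning strategy, and by Martin's theorem $p$ has one. If every player uses her own winning strategy, the resulting play lies in every $D_p$, a contradiction.

Choose $x\in\bigcap_pW_p$, and for each $p$ a profile $\omega^p\in B_p$ with play $x$. Define $\omega$ as follows. At nodes on $x$ it follows $x$. At any other node $h$ it agrees with $\omega^p$, where $p$ owns the last ancestor of $h$ that lies on $x$.

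Let $\tau$ be a strategy of $p$. The profiles $\omega[p\leftarrow\tau]$ and $\omega^p[p\leftarrow\tau]$ agree at every node on $x$. Their plays can leave $x$ only at a node of $p$, and the profiles agree at every node reached after such a departure. So the plays are equal, and $S_p(\omega)=S_p(\omega^p)$. Since $\omega$ and $\omega^p$ both have play $x$, we get $\omega\in B_p$ for every $p$.

For a finite tree $\Omega$ is finite, so analyticity is automatic. ∎

For two players on a finite tree, the first step is a form of Gurvich's tightness property (see [10]). The second step adapts the threat construction of Mertens and Neyman [16].

**Example 7.** The equilibrium need not come from backward induction. Let one player choose between the reward $3$ and a subtree in which she chooses between $1$ and $2$. If she selects the second largest reward, she must take $2$, although in the subtree alone she would take $1$.

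Some definability hypothesis is also needed. Suppose $D\subseteq[T]$ is undetermined, and two players maximise the indicators of $D$ and of its complement. Every menu then contains $1$, so the sets $B_p$ are $\mathsf{play}^{-1}(D)$ and its complement, and there is no equilibrium. This also shows that Theorem 6 implies Borel determinacy in turn.

## 4 Two constructions with chance

A chance node lets one player's move shift another's menu, even though the two moves never occur on the same path. We exploit this in two ways.

**Two players with outside options.** The first construction is matching pennies, preceded by exits that neither player wants to take.

**Lemma 8.** Let $R=V$, and suppose every game with two players using $c$ has an equilibrium. Let $U,S\subseteq V$ be finite, with $U$ possibly empty. If $u_0,u_1\in V$ and $s_0,s_1\in S$ satisfy
$$c\big(U\cup(S+u_e)\big)=\{s_e+u_e\}\quad\text{and}\quad s_e+u_e\notin U\qquad(e=0,1),$$
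then $s_0=s_1$.

*Proof.* Otherwise choose $\alpha,\beta:S\to\{0,1\}$ with $\alpha(s_e)=e$ and $\beta(s_e)=1-e$. Consider the following game.

1. Player 1 either exits with a reward of her choice from $U$, giving player 2 the reward $0$, or continues.
2. Player 2 either exits with a reward of her choice from $U$, after which player 1 picks her own reward from $S+u_0$, or continues.
3. A fair coin is tossed. On heads, player 1 picks $a\in S$ and the rewards are $(2a,\,2u_{\beta(a)})$. On tails, player 2 picks $b\in S$ and the rewards are $(2u_{\alpha(b)},\,2b)$.

Take an equilibrium. Whatever player 2 does, the menu of player 1 is $U\cup(S+u_e)$ for some $e$. Her reward is therefore outside $U$, so she continues. The menu of player 2 is then $U\cup(S+u_{\beta(a)})$, so she also continues, and $b=s_{\beta(a)}$.

The menu of player 1 is now $U\cup(S+u_e)$ with $e=\alpha(b)$, so $a=s_e$. But then $b=s_{1-e}$ and $e=\alpha(b)=1-e$, a contradiction. ∎

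**Many players and a sure-thing principle.** Lemma 8 needs situations in which a player's choice is forced. A general selection function may only rule out one option in each situation. Moreover, if $R$ is bounded, producing a given situation may require agreement among branches that carry almost all the probability.

For the first difficulty we introduce one player for each colouring of a finite set, a device from hat guessing games [4]. For the second we use the following theorem of Anbalagan, Huang, Lovett, Norin, Vetta and Wu, which rests on Haight's work in additive number theory [11]. A vertex $v$ *dominates* a set $L$ if there is an arc $v\to w$ for every $w\in L$.

**Theorem 9** ([2, Theorem 4.4]). For all positive integers $k,l$ there is a finite digraph in which every directed cycle has length at least $k$ and every set of at most $l$ vertices is dominated by some vertex.

**Theorem 10.** Let $R\subseteq V$ be convex and let $c$ be playable. For every integer $K\ge2$ and every menu $M\subseteq R$ there is $m\in M$ such that
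$$\tfrac1K m+\big(1-\tfrac1K\big)y\ \in\ c\Big(\tfrac1K M+\big(1-\tfrac1K\big)y\Big)\qquad\text{for all }y\in R.$$

*Proof.* Suppose that for each $m\in M$ the condition fails at some $y_m\in R$. Put $q=|M|$. Let $\Gamma$ be the vertex set of a digraph given by Theorem 9 with $k=K+1$ and $l=qK$. Let $F$ be the set of all functions $\Gamma\to M$.

*From lists of moves to vertices.* Fix a list $a=(a_f)_{f\in F}\in M^F$. Call a nonempty set $B\subseteq\Gamma$ with $|B|\le K-1$ *compatible with $a$* if there is no $f\in F$ that is constant on $B$ with value $a_f$.

There cannot be $q$ pairwise disjoint compatible sets. Otherwise, index them as $(B_m)_{m\in M}$ and choose $f$ equal to $m$ on $B_m$ for each $m$. Then $f$ is constant with value $a_f$ on $B_{a_f}$, a contradiction.

Let $L(a)$ be the union of a maximal family of pairwise disjoint compatible sets. It has at most $(q-1)(K-1)$ elements, and by maximality it meets every compatible set. Choose a vertex $v(a)$ dominating $L(a)$.

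*The game.* The players are the pairs $(j,f)\in[K]\times F$. At the root, chance chooses $j\in[K]$ uniformly. In branch $j$, the players $(j,f)$ move once each in a fixed order, each picking an element $a_f\in M$. At the resulting leaf $a\in M^F$:

- player $(j,f)$ receives $a_f$;
- player $(i,f)$, for $i\ne j$, receives $y_{f(v(a))}$.

*There is no equilibrium.* Suppose $\omega$ is one. Let $a^j$ be the list it produces in branch $j$, and put $v_j=v(a^j)$ and $B_j=\{v_i:i\ne j\}$. Player $(j,f)$ does not move in the other branches, and her reward in branch $j$ is her own pick. Her menu is therefore
$$\tfrac1K M+\tfrac1K\sum_{i\ne j}y_{f(v_i)},$$
and she receives the element corresponding to $a^j_f$.

If $f$ were constant on $B_j$ with value $m=a^j_f$, she would receive $\frac1Km+(1-\frac1K)y_m$ from the menu $\frac1KM+(1-\frac1K)y_m$, which $c$ rejects. So $B_j$ is compatible with $a^j$, and hence meets $L(a^j)$.

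Thus for every $j$ there is $i\ne j$ with an arc $v_j\to v_i$. Following these arcs until an index repeats gives a closed directed walk of length at most $K$. It contains a directed cycle of length at most $K$, contrary to the choice of the digraph. ∎

The game has only one chance node, and no player moves twice on any path.

## 5 From equilibria to argmax

**Invariant orders.** Say that $Q\subseteq V$ *has a zero sum* if some nonempty finite sum of elements of $Q$, with repetitions allowed, equals $0$. The first lemma is standard.

**Lemma 11.** Suppose $Q\subseteq V$ has no zero sum.

1. Some invariant order makes every element of $Q$ positive.
2. If $V=\mathbb R^d$ and $Q$ is open, some linear functional is positive on $Q$.

*Proof.* (1) By Zorn's lemma we may assume $Q$ is maximal without a zero sum. It is then closed under addition. Suppose $v\ne0$ and neither $v$ nor $-v$ lies in $Q$. Maximality gives $av+s=0$ and $-bv+t=0$ with integers $a,b\ge1$ and $s,t\in Q$. Then $bs+at=0$, a contradiction. So $Q$ is the positive cone of an invariant order.

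(2) Suppose $\sum\lambda_iv_i=0$ with $\lambda_i>0$ and $v_i\in Q$. Replace the $\lambda_i$ by nearby positive rationals, and move $v_1$ slightly within $Q$ to restore the equation. Clearing denominators gives a zero sum. Hence $0$ lies outside the open convex set $\operatorname{conv}Q$, and the separation theorem applies. ∎

The next lemma assembles separate rejections into a single menu. A similar use of Minkowski sums occurs in Toom's work on monotone cellular automata [17].

**Lemma 12.** Let $\mathcal D$ be a family of finite subsets of $V$. Suppose that for every invariant order, some $D\in\mathcal D$ has no positive element. Then there is a nonempty finite $M\subseteq V$ such that every $m\in M$ satisfies $m+D\subseteq M$ for some $D\in\mathcal D$.

*Proof.* The positive cones of invariant orders form a closed subset of the compact space $\{0,1\}^V$. The cones disjoint from a given finite set form an open subset. So we may assume that $\mathcal D$ is finite. Put $E=\bigcup\mathcal D$.

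For each $B\subseteq E$ that has a zero sum, fix a relation $\sum_{d\in B}\lambda_dd=0$ with natural number coefficients, not all zero. Let the integer $N\ge1$ bound all these coefficients, and set
$$M=\Big\{\sum_{d\in E}n_d\,d:\ n_d\in\{0,\dots,N\}\Big\}.$$

Given $m\in M$, choose a representation with $\sum n_d$ least, and let $B=\{d:n_d=N\}$. If $B$ had a zero sum, subtracting its fixed relation would give a smaller representation. So by Lemma 11, some invariant order makes all of $B$ positive. Choose $D\in\mathcal D$ with no positive element in this order. Then $D\cap B=\emptyset$, so $n_d<N$ for all $d\in D$, and $m+D\subseteq M$. ∎

**The characterisation.** When $R$ is a proper subset of $V$, we need to link large menus to small ones. Call $c$ *divisible* if, whenever $o\in S\setminus c(S)$ and $N\ge2$ is an integer, there is some $y\in\operatorname{conv}S$ with
$$\tfrac1No+\big(1-\tfrac1N\big)y\ \notin\ c\Big(\tfrac1NS+\big(1-\tfrac1N\big)y\Big).$$

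Maximising any total preorder is divisible. Indeed, choose $s\in S$ strictly better than $o$, and divide the segment from $o$ to $s$ into $N$ equal steps. Some step, say from $o+\frac jN(s-o)$ to $o+\frac{j+1}N(s-o)$, is a strict improvement. Take $y=o+\frac j{N-1}(s-o)$.

**Theorem 13.** Let $c$ be a uniform selection function on $R$ that is hereditary or resolute. Assume either that $R=V$, or that $R\subseteq V$ is nonempty, open and convex and $c$ is divisible. Then $c$ is playable if and only if $\operatorname{argmax}_\le\subseteq c$ for some invariant order $\le$.

If $R=V$ and $c$ is resolute, existence of equilibria in two-player games already implies $c=\operatorname{argmax}_\le$.

*Proof.* Sufficiency is Proposition 5. For necessity we distinguish four cases.

*Case 1: $R=V$ and $c$ is resolute.* Lemma 8 with $U=\emptyset$ gives $c(S+u)=c(S)+u$.

We claim that deleting an unselected option does not change the selection. Suppose $x\notin S$ and $c(S\cup\{x\})=\{s\}$ with $s\in S$, and write $c(S)=\{s'\}$. If $|S|=1$ then $s=s'$. Otherwise choose $x'\in S\setminus\{s'\}$ and put $u=x-x'$. Then $\{x\}\cup(S+u)=S+u$, from which $c$ selects $s'+u\ne x$. Lemma 8, with $U=\{x\}$ and shifts $0$ and $u$, gives $s=s'$.

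Define $x\ge y$ to mean $c(\{x,y\})=\{x\}$. This relation is total, antisymmetric and translation-invariant. By the claim, the selected element of any menu is $\ge$ all its other elements. So there is no strict cycle of length three, the relation is transitive, and $c=\operatorname{argmax}_\le$.

*Case 2: $R=V$ and $c$ is hereditary.* Suppose $c$ contains the argmax of no invariant order. Then the family
$$\mathcal D=\{S-o:\ o\in S\setminus c(S)\}$$
satisfies the hypothesis of Lemma 12. We obtain a nonempty finite $M\subseteq V$ and, for each $m\in M$, a menu $S_m$ and an element $o_m$ with
$$o_m\in S_m\setminus c(S_m),\qquad S_m-o_m\subseteq M-m.\tag{$*$}$$
Put $u_m=o_m-m$. Then $S_m\subseteq M+u_m$, so heredity gives $m+u_m\notin c(M+u_m)$ for every $m\in M$. This contradicts Theorem 10 with $K=2$, the menu $2M$, and $y=2u_m$.

In the remaining cases we translate $R$ so that $0\in R$. This affects neither the hypotheses nor the conclusion.

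*Case 3: $c$ is divisible and resolute.* Apply Theorem 10 to a menu $S\subseteq R$ with $K=N\ge2$. By divisibility, the element it provides belongs to $c(S)$. Taking $y=0$ gives $c(S/N)=c(S)/N$.

For a menu $S\subseteq V$, define $\hat c(S)=N\,c(S/N)$, where $N$ is any positive integer with $S/N\subseteq R$. Comparing two such integers with their product shows that $\hat c$ is well defined. It is resolute and extends $c$. It is also playable: dividing the rewards of a game by a large $N$ gives a game over $R$, whose $c$-equilibria are $\hat c$-equilibria of the original game. Now apply Case 1.

*Case 4: $c$ is divisible and hereditary.* If the conclusion fails, Lemma 12 again gives $M\subseteq V$ and menus $S_m\subseteq R$ satisfying $(*)$. Work in the finite-dimensional span of these sets, with any norm. The set $C=\operatorname{conv}\bigcup_mS_m$ is a compact subset of $R$. Choose $\delta>0$ such that every point at distance less than $\delta$ from $C\cup\{0\}$ lies in $R$. Then choose integers $K\ge2$ and $N\ge2$, in that order, such that
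$$\frac{\|z\|}{K-1}<\frac\delta2\quad(z\in C),\qquad \frac{K\|m\|}N<\frac\delta2\quad(m\in M).$$

Divisibility gives points $z_m\in C$ with $z_m\notin c\big(z_m+(S_m-o_m)/N\big)$. Put
$$M'=\tfrac KN M,\qquad y_m=\tfrac K{K-1}\big(z_m-\tfrac mN\big).$$
The inequalities give $M'\subseteq R$ and $\|y_m-z_m\|<\delta$, so $y_m\in R$. By $(*)$,
$$\tfrac1KM'+\big(1-\tfrac1K\big)y_m\ =\ z_m+\tfrac1N(M-m)\ \supseteq\ z_m+\tfrac1N(S_m-o_m).$$
The element of this menu corresponding to $\frac KNm\in M'$ is $z_m$, and heredity shows that it is rejected. This holds for every $m\in M$, contradicting Theorem 10. ∎

For these selection functions, existence of equilibria therefore implies that one can be built compositionally. By Proposition 5, different playable selection functions covered by Theorem 13 can also be assigned to different players, and their Nash product still has an equilibrium, obtained by recursion on the tree.

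**Selection functions with ties.** Rules such as minimax regret are neither hereditary nor resolute, but produce ties only exceptionally. For $x\in(\mathbb R^d)^n$ write $S_x=\{x_1,\dots,x_n\}$. Call $c$ *closed* if every set $\{x:x_i\in c(S_x)\}$ is closed. Say that it has *rare ties* if, for each $n$, the tuples $x$ for which $c(S_x)$ is a singleton are dense.

**Theorem 14.** Let $R=\mathbb R^d$ with $d\ge1$, and let $c$ be closed with rare ties. The following are equivalent:

1. $c$ is playable;
2. every two-player game has an equilibrium;
3. there is a nonzero linear functional $\ell$ such that $c(S)$ contains all maximisers of $\ell$ on $S$, for every menu $S$.

*Proof.* Refining $\ell$ to a lexicographic order gives (3)⇒(1), and (1)⇒(2) is immediate. Assume (2), so that $c$ is total.

Call a tuple $x$ *regular* if exactly one index $i$ has $x_i\in c(S_x)$. By closedness and totality, nearby tuples are regular with the same index. Regular tuples are also dense, since ties are rare. Call $i$ the *winner* of $x$ if some translate $(x_1+u,\dots,x_n+u)$ is regular with selected index $i$. Lemma 8 with $U=\emptyset$ shows that a tuple has at most one winner. Having winner $i$ is an open and translation-invariant condition.

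We claim that if $x$ is regular with winner $j$, and $(x,y)$ is regular with winner $i\le n$, then $i=j$. Suppose not. Then $(x,x_i)$ is regular with winner $j$. Perturb $(x,y,x_i)$ to $(x',y',z')$ so that $(x',y')$ and $(x',z')$ remain regular with winners $i$ and $j$. Writing $u=y'-z'$, we can also arrange that $(x'+u,y')$ is regular, because this tuple is a surjective linear function of $(x',y',z')$. It is a translate of $(x',z')$, so its winner is $j$. Lemma 8, with $U=\{y'\}$, $S=S_{x'}$ and shifts $0,u$, gives $x'_i=x'_j$. This contradicts regularity and proves the claim.

Call a tuple *generic* if all its nonempty subtuples are regular. Generic tuples are dense. Let $Q$ be the set of $v$ such that the first index wins in $(v,0)$. It is open, nonempty and disjoint from $-Q$. By the claim, the winner $i$ of a generic tuple satisfies $x_i-x_j\in Q$ for all $j\ne i$.

If $Q$ had a zero sum, its partial sums would form a tuple of length $n\ge2$ with $x_{i+1}-x_i\in Q$ for all $i$ modulo $n$. A nearby generic tuple would have the same property, which is impossible at its winner. So Lemma 11 gives a linear $\ell$ positive on $Q$, and on generic tuples $c$ selects the maximiser of $\ell$.

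Finally, if $x_i$ maximises $\ell$ on $S_x$, then $x$ is a limit of generic tuples in which coordinate $i$ is the unique maximiser. Closedness gives $x_i\in c(S_x)$. ∎

**Consequences.** We begin with the classical setting of expected utility. Write $\Delta(Z)$ for the simplex of lotteries on $Z$.

**Corollary 15.** Let $Z$ be finite and $U:\Delta(Z)\to\mathbb R$ continuous. Maximising $U$ is playable if and only if
$$U(x)=\varphi\Big(\sum_{z\in Z}x(z)\,u(z)\Big)$$
for some $u:Z\to\mathbb R$ and some nondecreasing $\varphi$.

*Proof.* If $U$ has this form, an equilibrium for the expected utility of $u$ is one for $U$.

Conversely, restrict to the relative interior of $\Delta(Z)$, which after translation is open in its span. Maximising $U$ is hereditary and divisible. Theorem 13 gives an invariant order in which $U(x)>U(y)$ implies $x>y$ for interior points $x,y$. The set of these differences $x-y$ is open and has no zero sum, so some linear $\ell$ is positive on it. Extend $\ell$ linearly to $\mathbb R^Z$.

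For interior points, $\ell(x)\le\ell(y)$ now implies $U(x)\le U(y)$. The same follows on all of $\Delta(Z)$ by mixing $x$ and $y$ with the barycentre and passing to the limit. Hence $U$ is a nondecreasing function of $\ell$. ∎

If $U$ is constant on no nonempty open set, then $\varphi$ is strictly increasing, and the preference is exactly a von Neumann–Morgenstern preference.

For arbitrary relations, Le Roux's acyclicity condition is replaced by a cancellation condition of the kind studied by Fishburn [9].

**Corollary 16.** Let $\succ$ be any binary relation on $V$. Every game with rewards in $V$ has a profile from which no player can deviate to a $\succ$-better reward if and only if there are no comparisons $x_1\succ y_1,\dots,x_n\succ y_n$, with $n\ge1$, such that $\sum x_i=\sum y_i$.

*Proof.* The choice function of $\succ$ in Example 3 is hereditary. It contains $\operatorname{argmax}_\le$ exactly when $x\succ y$ implies $x>y$. Apply Theorem 13 and Lemma 11. ∎

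This also measures exactly how far existence fails for a given utility.

**Corollary 17.** Let $U:\mathbb R^d\to\mathbb R$ be continuous and let $\delta\ge0$. Every game with rewards in $\mathbb R^d$ has a profile at which no player can raise $U$ by more than $\delta$ if and only if $\sup|U-\varphi\circ\ell|\le\delta/2$ for some linear $\ell$ and nondecreasing $\varphi$.

*Proof.* Given $\ell$ and $\varphi$, use an equilibrium for $\ell$. Conversely, apply Corollary 16 to the relation $U(x)>U(y)+\delta$. Its set of differences is open, so Lemma 11 gives $\ell$ such that $\ell(x)\le\ell(y)$ implies $U(x)\le U(y)+\delta$. For $t$ in the range of $\ell$, put $\varphi(t)=\sup\{U(x):\ell(x)\le t\}-\delta/2$. ∎

On the real line we recover the selection function used in [5], up to sign.

**Corollary 18.** Let $c$ be a resolute uniform selection function on $\mathbb R$ such that $\{x:c(\{0,x\})=\{x\}\}$ is Lebesgue measurable. Then $c$ is playable if and only if it is $\operatorname{argmax}$ or $\operatorname{argmin}$.

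*Proof.* Both are playable by Proposition 5. If $c$ is playable, Theorem 13 makes it the argmax of an invariant order with measurable positive cone $Q$. Since $Q\cup-Q=\mathbb R\setminus\{0\}$, this cone has positive measure. By Steinhaus's theorem $Q+Q\subseteq Q$ contains an open interval. As $Q$ is closed under positive rational multiples, it contains one of the two open half-lines, and so equals it. ∎

**Necessity of the hypotheses.** Theorem 13 fails for unrestricted uniform selection functions, and it fails on bounded sets without divisibility.

**Example 19.** Let $R=\mathbb R$ and put $c(S)=S$ unless $|S|=2$. From a pair, select the larger element, unless the two differ by exactly $2$, in which case select the smaller. The pairs in $\{0,1,2\}$ form a cycle, so $c$ contains the argmax of no order.

Nevertheless $c$ is playable. With the notation of Proposition 5, construct $\omega$ from the leaves upwards so that, for all $p$ and $h$, the value $r_p(h,\omega)$ is selected from the menu $\{r_p(h,\omega[p\leftarrow\tau])\}_\tau$.

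At a chance node the menus add. A sum with two elements has one summand with two elements and all others singletons, so translation invariance preserves the property. At a node of $p$, her menu is the union of her menus at the children. If it has two elements, she chooses a child whose menu contains the selected one; otherwise she chooses any child. The other players inherit their menus from that child.

**Example 20.** Let $R=(0,1)$, and let $c$ select the maximum, except that $c(\{0.1,0.9\})=\{0.1\}$. This is resolute and is not the argmax of an order, but it is playable.

Call a node *heavy* if its weight exceeds $1/2$. In the subtrees rooted at the other nodes, fix backward induction strategies for the maximum. A chance node has at most one heavy child, so the heavy nodes form a tree without chance.

For a maximal path $t$ in that tree, let $A_p(t)$ be the set of rewards $p$ can obtain by keeping $t$ and deviating in the subtrees hanging from it. The fixed strategies give her $\max A_p(t)$. The set $A_p(t)$ is a translate of a sum of sets of diameter less than $1/2$, so it is never $\{0.1,0.9\}$. Therefore the rule that selects from a set $Y$ of paths those $t$ with
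$$\max A_p(t)\in c\Big(\bigcup_{t'\in Y}A_p(t')\Big)$$
is total. Theorem 6 gives an equilibrium of the heavy tree for these rules. Together with the fixed strategies, it is an equilibrium of the original game.

## 6 Concluding remarks and future work

On finite perfect information trees without chance, uniformity and totality guarantee an equilibrium, and argmax plays no special role. Once arenas are also composed in parallel and their rewards averaged, argmax is singled out: under the hypotheses of Theorem 13, the minimal playable selection functions are exactly the argmaxes of invariant orders.

We have not classified the playable selection functions outside Theorems 13 and 14. Theorem 10 constrains all of them, but Examples 19 and 20 show that a full description must involve more than orders. We also do not know whether two players suffice in the hereditary case, since our construction uses a number of players that depends on the violation being exposed. Finally, it remains to determine the corresponding class for imperfect information with mixed strategies, where Nash's theorem takes the place of Kuhn's.
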